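\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{\bf Nesting Does Not Order\\ Real Log Canonical Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model selection for singular models relies on the premise that the larger of two nested true models has the larger real log canonical threshold. This premise has also been proposed as a check on estimated thresholds. In this paper, we show that it fails for latent Dirichlet allocation, even with flat priors and positive true parameters. For bounded Dirichlet priors, we find the exact threshold at almost every true distribution of each rank, and we prove that the thresholds of consecutive models can occur in any prescribed order. For all Dirichlet hyperparameters and sufficiently many documents, the marginal likelihood selects the restricted nonnegative rank, which can exceed the smallest true number of topics. Finally, for bounded priors we determine the worst case. If the truth has $j$ topics, the largest number that can be selected is the maximum number of vertices of a polytope with $j$ facets. This number equals $j$ for $j\le 4$ and grows exponentially thereafter.
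\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that ${\bf X}^n$ consists of $n$ independent draws from an unknown distribution $q$, and that candidate models $M_i$ with priors $\varphi_i$ are compared through their marginal likelihoods
\begin{equation*}
L(M_i):=\int p({\bf X}^n|\theta,M_i)\,\varphi_i(\theta)\,d\theta .
\end{equation*}
If $M_i$ contains $q$, then singular learning theory \citep{Watanabe2009} gives
\begin{equation}
\log L(M_i)=\log q({\bf X}^n)-\lambda(i,q)\log n+o_p(\log n), \label{free}
\end{equation}
where $\lambda(i,q)$ is the real log canonical threshold. Hence the marginal likelihood prefers the smaller of two true models provided that
\begin{equation}
q\in M_{i'}\subsetneq M_i\quad\Longrightarrow\quad\lambda(i',q)<\lambda(i,q). \label{order}
\end{equation}

The singular Bayesian information criterion (sBIC) of \cite{Drton2017} uses one value $\lambda(i,j)$ for almost all $q$ in a submodel $M_j$, and its consistency theorem assumes that the resulting penalties increase with the model. \cite{Imai2019} estimates $\lambda(i,j)$ from the posterior variance of the log likelihood, using data simulated from $M_j$. He regards (\ref{order}) as essential and advises repeating the computation whenever the estimates violate it. We ask whether this check can reject the correct values, and by how much.

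The known formulas support the check. The threshold does not decrease with the number of components in reduced rank regression \citep{Aoyagi2005} or Poisson mixtures \citep{Sato2019}. For nonnegative matrix factorization and topic models, \cite{Hayashi2017,Hayashi2020} gave upper bounds. \cite{Hayashi2021} then related the topic model to reduced rank regression and obtained a formula that is also nondecreasing. On the other hand, (\ref{order}) is no formal consequence of the definition. A normal mean parametrized as $|x|^2-y$, with $x\in\mathbb{R}^3$, has threshold $1/2$ at zero, whereas the submodel $y=0$ has threshold $3/4$. A related failure of semicontinuity goes back to \cite{Varchenko1976}. We know of no earlier example in which adding a component to a standard model lowers the threshold.

We show that this happens in latent Dirichlet allocation \citep{Blei2003}, on open sets of true distributions of a given rank. There are four main results. Proposition \ref{prop:formula} gives the exact threshold, of which Hayashi's value is in general only a lower bound. Proposition \ref{prop:any} shows that the thresholds of consecutive models can occur in every order. Corollary \ref{cor:select} identifies the model selected by the marginal likelihood when there are many documents. Proposition \ref{prop:worst} gives the sharp bound on its size.

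Section 2 introduces the model. We compute and compare its thresholds in Section 3, and study model selection in Section 4. Section 5 contains three examples, one of which shows that a single value $\lambda(i,j)$ need not exist. Section 6 discusses the consequences.

\section{Topic models and real log canonical thresholds}
\label{sec:model}

We call a matrix stochastic if its columns are probability vectors, and positive if all its entries are positive. Fix $W$ words and $N$ documents. One observation consists of a uniformly chosen document $k$ and a word drawn from the $k$th column of a positive stochastic $W\times N$ matrix $Q$. The numbers $W$ and $N$ stay fixed as $n\to\infty$.

The model $M_i$ with $i$ topics consists of the products $AB$ of a stochastic $W\times i$ matrix $A$ and a stochastic $i\times N$ matrix $B$. The columns of $A$ are the topics. Under the prior, all columns are independent and have symmetric Dirichlet distributions, with parameter $\beta$ for $A$ and $\alpha$ for $B$. The prior density is bounded when $\alpha,\beta\ge1$. We write $\Pr$ for prior probability and $\|\cdot\|$ for the Euclidean norm. The real log canonical threshold is characterized by
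\begin{equation}
\Pr(\|AB-Q\|\le\eps)=\eps^{2\lambda(i,Q)+o(1)}\qquad(\eps\to0), \label{volume}
\end{equation}
and we put $\lambda(i,Q)=\infty$ if $Q\notin M_i$. Equation (\ref{free}) is verified for this model in the Appendix.

Let $R_r$ be the set of positive stochastic $W\times N$ matrices of rank $r$. This is a reduced rank model for two-way tables; see \cite{deLeeuw1991} for its relation to latent class models. It is a manifold of dimension
\begin{equation*}
d_r:=N(r-1)+r(W-r),
\end{equation*}
and ``almost every'' refers to its volume measure.

A factorization of $Q$ is a stochastic pair $(A,B)$ with $AB=Q$. We say that it has {\it type} $(i,a,b)$ if it has $i$ topics, $\rank A\le a$ and $\rank B\le b$. Let $\T(Q)$ be the set of types that occur. If $Q$ has rank $r$, then both factors have rank at least $r$, and Sylvester's inequality gives
\begin{equation}
\rank A+\rank B\le i+r. \label{sylvester}
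\end{equation}
We can {\it duplicate} a topic by repeating a column of $A$ and giving each copy half of the corresponding row of $B$. This preserves the product, both ranks, and positivity.

The smallest $i$ with $Q\in M_i$ is the nonnegative rank of $Q$. The smallest $i$ for which there is a factorization with $\rank A=r$ is the {\it restricted nonnegative rank} $\rho(Q)$ of \cite{Gillis2012}. We use the following form of the relation between factorizations and polytopes \citep{Yannakakis1991,Gillis2012}. A polytope with $j$ facets is affinely equivalent to an affine section of the probability simplex in $\mathbb{R}^j$, because its $j$ slack functions can be scaled to sum to one. We call the matrix whose columns are the vertices of this section a {\it vertex matrix}. For a vertex matrix $Q_0$,
\begin{equation}
Q_0\in M_j,\qquad \rho(Q_0)=\text{the number of vertices}. \label{vertex}
\end{equation}
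Indeed, $Q_0=I_jQ_0$. If $\rank A=\rank Q_0$, then all topics lie in the section, so that every vertex must be a topic.

Finally, we recall the theorem of \cite{Aoyagi2005} for a zero true matrix. Let $C$ and $D$ range over bounded neighborhoods of zero in $\mathbb{R}^{k\times h}$ and $\mathbb{R}^{h\times l}$. Then $\{\|CD\|\le\eps\}$ has Lebesgue measure $\eps^{e+o(1)}$, where
\begin{equation}
e=kl-\max\{(k-u)_+(l-v)_+ : u,v\in\mathbb{Z}_{\ge0},\ u+v=h\}. \label{AW}
\end{equation}
Evaluating the maximum gives the four cases in their statement. Accordingly, we define
\begin{align*}
f(a,b)&:=\tfrac12\{(W-1)N-(W-a)_+(N-b)_+\},\\
\underline{\lambda}(i,r)&:=\min\{f(a,b): a,b\ge r,\ a+b=i+r\},
\end{align*}
where $a$ and $b$ are integers. The value $\underline{\lambda}(i,r)$ is the one given by \cite{Hayashi2021}. By lowering one coordinate of a minimizing pair, we see that it increases strictly with $i$ until it reaches $(W-1)N/2$, and then stays constant.

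\section{Thresholds of nested topic models}
\label{sec:threshold}

\subsection{Threshold near one factorization}

We first ignore the sign constraints. The following reduction uses the block elimination of \cite{Aoyagi2005}. For unconstrained products of several matrices, see \cite{Lehalleur2024}.

\begin{prop}\label{prop:local}
Let $(A_0,B_0)$ be a factorization of $Q\in R_r$ with $i$ topics and ranks $a_0,b_0$. Consider a sufficiently small neighborhood of $(A_0,B_0)$ among all real pairs with unit column sums. In this neighborhood, $\{\|AB-Q\|\le\eps\}$ has Lebesgue measure $\eps^{2\lambda_0+o(1)}$, where
\begin{equation*}
\lambda_0=\min\{f(a,b): a\ge a_0,\ b\ge b_0,\ a+b=i+r\}.
\end{equation*}
\end{prop}

\begin{proof}
For $s\in\mathbb{R}^i$ and $t\in\mathbb{R}^N$ near the vectors of ones, the map
\begin{equation*}
(A,B,s,t)\mapsto\bigl(A\diag(s),\ \diag(s)^{-1}B\diag(t)\bigr)
\end{equation*}
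is a local diffeomorphism to the space of all real pairs. Taking column sums shows that $\|AB\diag(t)-Q\|\asymp\|AB-Q\|+\|t-{\bf 1}\|$. It is therefore enough to show that the exponent for all real pairs is $2\lambda_0+N$.

After constant changes of bases, we may assume that
\begin{equation*}
A_0=\begin{pmatrix}I_{a_0}&0\\0&0\end{pmatrix},\qquad
Q=\begin{pmatrix}Q_1\\0\end{pmatrix},\qquad
Q_1=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}\in\mathbb{R}^{a_0\times N}.
\end{equation*}
Partition $A$ and the rows of $B$ in the same way as $A_0$. Put $X=A_{21}A_{11}^{-1}$, $A'=A_{22}-XA_{12}$ and $C_1=A_{11}B_1+A_{12}B_2$. These can replace $A_{21}$, $A_{22}$ and $B_1$ as local coordinates. The two row blocks of $AB$ are $C_1$ and $XC_1+A'B_2$, so
\begin{equation*}
\|AB-Q\|\asymp\|C_1-Q_1\|+\|XQ_1+A'B_2\|.
\end{equation*}
The entries of $C_1-Q_1$ are $a_0N$ coordinates. The first $r$ columns of $XQ_1+A'B_2$ can replace those of $X$, and give $r(W-a_0)$ further coordinates. What remains is $A'B'$, where $B'$ consists of the last $N-r$ columns of $B_2$. At the base point, $A'=0$ and $\rank B'=b_0-r$.

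We apply the same elimination to $B'^{\top}A'^{\top}$, whose target is zero. It gives $(b_0-r)(W-a_0)$ more coordinates. It leaves a product of two free matrices that vanish at the base point, with outer dimensions $W-a_0$ and $N-b_0$ and inner dimension $h=i+r-a_0-b_0$. In total, $WN-(W-a_0)(N-b_0)$ coordinates have been split off, and each contributes one to the exponent. Adding (\ref{AW}), we obtain
\begin{equation*}
WN-\max_{u+v=h}(W-a_0-u)_+(N-b_0-v)_+=2\lambda_0+N. \qedhere
\end{equation*}
\end{proof}

\subsection{Exact value of the threshold}

The sign constraints act by deciding which types occur. We call $Q$ {\it stable} if it has a positive factorization of every type in $\T(Q)$.

\begin{prop}\label{prop:stable}
{\rm (i)} Almost every $Q\in R_r$ is stable.

{\rm (ii)} Let $Q_0$ be a stochastic matrix of rank $r$ with at most $W$ rows and at most $N$ columns. Then $R_r$ has a nonempty open subset consisting of stable matrices $Q$ with $\T(Q)=\T(Q_0)$.
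\end{prop}

\begin{proof}
Let $F(i,a,b)$ be the set of stochastic $W\times N$ matrices with a factorization of type $(i,a,b)$. It is compact and semialgebraic. By Carath\'eodory's theorem, applied to the rank one terms of $AB$, it does not depend on $i$ once $i\ge WN$. Hence there are only finitely many such sets.

Let $Q'\in F(i,a,b)$, and let $P,P'$ be positive stochastic square matrices. We claim that $PQ'P'$ has a positive factorization of type $(i,a,b)$. Write $Q'=AB$. We may assume that $B$ has no zero row, since an unused topic can be deleted and another one duplicated. Then $(PA,BP')$ has the required properties.

(i) The boundaries in $R_r$ of the sets $F(i,a,b)\cap R_r$ are semialgebraic of lower dimension. Suppose that $Q$ lies on none of them. If $Q\in F(i,a,b)$, then $P^{-1}QP'^{-1}\in F(i,a,b)$ for $P,P'$ near the identity, and the claim applies.

(ii) Enlarge $Q_0$ to a $W\times N$ matrix $Q_1$ by adding zero rows and repeating columns. Each of these two matrices is obtained from the other by stochastic multiplications on both sides, so $\T(Q_1)=\T(Q_0)$.

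Matrices of rank $r$ with unit column sums represent affine maps of rank $r-1$. Pairs of invertible matrices with unit column sums therefore act transitively on them, and the orbit map is open. Thus the matrices $PQ_1P'$, with $P,P'$ positive, stochastic and sufficiently near the identity, form an open subset of $R_r$. They avoid every $F(i,a,b)$ that does not contain $Q_1$. By the claim, they have positive factorizations of all types in $\T(Q_1)$.
\end{proof}

\begin{prop}\label{prop:formula}
Let $Q\in R_r\cap M_i$.

{\rm (i)} If $\alpha,\beta>0$ and $Q$ has a positive factorization of type $(i,a,b)$ with $a+b=i+r$, then $\lambda(i,Q)\le f(a,b)$.

{\rm (ii)} If $\alpha,\beta\ge1$, then $\lambda(i,Q)\ge\underline{\lambda}(i,r)$. If in addition $Q$ is stable, then
\begin{equation}
\lambda(i,Q)=\min\{f(a,b): (i,a,b)\in\T(Q),\ a+b=i+r\}. \label{formula}
\end{equation}
\end{prop}

\begin{proof}
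A positive factorization is an interior parameter, near which the prior density is bounded below. Hence (i) follows from Proposition \ref{prop:local}.

For (ii), cover the compact set of factorizations by finitely many neighborhoods as in Proposition \ref{prop:local}. For small $\eps$, they contain all parameters with $\|AB-Q\|\le\eps$. Since the prior density is bounded, $\lambda(i,Q)$ is at least the right side of (\ref{formula}), which is at least $\underline{\lambda}(i,r)$. For stable $Q$, part (i) gives equality in (\ref{formula}).
\end{proof}

If $Q$ has a positive factorization with $r$ topics, then duplication gives positive factorizations of all types $(i,a,b)$ with $i,a,b\ge r$. For $\alpha,\beta\ge1$, we then recover $\lambda(i,Q)=\underline{\lambda}(i,r)$.

To describe the other cases, let $a_i(Q)$ be the least rank of $A$ among the factorizations with $i$ topics. It is determined by $\T(Q)$ and is nonincreasing in $i$.

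\begin{cor}\label{cor:wide}
Let $\alpha,\beta\ge1$, let $Q\in R_r\cap M_i$ be stable, and suppose that $N-W\ge i-r$. Then, with $a=a_i(Q)$,
\begin{equation}
2\lambda(i,Q)=W(i+r)+(N-W)a-N-a(i+r-a). \label{wide}
\end{equation}
\end{cor}

\begin{proof}
On $r\le x\le W$, both factors of $(W-x)(N-i-r+x)$ are nonnegative, and its derivative $W-N+i+r-2x$ is nonpositive. By (\ref{sylvester}), we have $(i,a,i+r-a)\in\T(Q)$. This type therefore attains the minimum in (\ref{formula}).
\end{proof}

Thus one more topic raises $2\lambda$ by about $W$, but each dimension that it removes from the span of the topics lowers $2\lambda$ by about $N-W$.

\subsection{Possible orders of the thresholds}

We now show that these two effects can be balanced at will. The first step is a matrix for which $a_i$ drops only once, after a prescribed delay and by a prescribed amount.

\begin{prop}\label{prop:block}
For all integers $g,w\ge1$, there is a stochastic matrix $Q_0$, with some rank $r$ and nonnegative rank $j$, such that
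\begin{equation*}
a_i(Q_0)=r+w\quad(j\le i<j+g),\qquad a_i(Q_0)=r\quad(i\ge j+g).
\end{equation*}
\end{prop}

\begin{proof}
Take a prime $p>w$ with $p^2-p(w+1)\ge g$. The words are the points of $\{0,\dots,w\}\times\mathbb{F}_p$. A line is a set $\{(x,sx+t):0\le x\le w\}$ with $s,t\in\mathbb{F}_p$. Distinct lines share at most one point. Let $S$ be the real span of the indicator vectors of the lines.

Suppose that a real function $\psi$ is orthogonal to $S$. Summing over the $p$ lines through $(x_0,y_0)$ gives
\begin{equation*}
p\,\psi(x_0,y_0)+\sum_{x\ne x_0}\sum_y\psi(x,y)=0.
\end{equation*}
Hence $S^\perp$ consists of the functions of $x$ alone whose $w+1$ values sum to zero, and $S$ has codimension $w$. No nonzero element of $S^\perp$ vanishes on a whole line. Therefore $S$ and the point masses on any one line together span the whole space.

For a family $\mathcal{L}$ of lines and a set $C$ of points, let $e(C)$ count the lines of $\mathcal{L}$ contained in $C$. Put
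\begin{equation*}
\gamma(\mathcal{L}):=\max_C\{e(C)-|C|\}.
\end{equation*}
If the indicators of $\mathcal{L}$ form a basis of $S$, then $\gamma(\mathcal{L})=0$ by linear independence. Adding a line raises $\gamma$ by zero or one, and the family of all lines has $\gamma\ge g$. Hence some family $\mathcal{L}$ spans $S$ and has $\gamma(\mathcal{L})=g$. Let the columns of $Q_0$ be the uniform distributions on its lines, so that $r=\dim S$.

Consider a factorization with $i$ topics, and let $C$ be the set of points whose point masses are topics. A line not contained in $C$ must use a topic whose support lies in that line and has at least two points. No other line can use that topic. Consequently,
\begin{equation}
i\ge|C|+|\mathcal{L}|-e(C)\ge|\mathcal{L}|-g. \label{count}
\end{equation}
Equality is attained by taking as topics the points of a maximizing $C$ and the lines of $\mathcal{L}$ not contained in it. Thus $j=|\mathcal{L}|-g$.

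If $i<|\mathcal{L}|$, then (\ref{count}) shows that $C$ contains a line. The column space of $A$ then contains $S$ and the point masses on that line, so $\rank A=r+w$. If $i\ge|\mathcal{L}|$, we can use the columns of $Q_0$ as topics, which gives rank $r$.
\end{proof}

\begin{prop}\label{prop:any}
Let $\alpha,\beta\ge1$, and let $y_1,\dots,y_m$ be any integers. There are integers $i_0,r,c,c_0$ with the following property. For every sufficiently large integer $t$, with $W=ct$ and $N=(c+1)t$, there is a nonempty open subset of $R_r$ on which
\begin{equation*}
2\lambda(i_0+l,Q)=t(c_0+y_l)+O(1)\qquad(l=1,\dots,m),
\end{equation*}
with an error bounded independently of $t$ and $Q$. In particular, the thresholds of the true models $M_{i_0+1}\subsetneq\dots\subsetneq M_{i_0+m}$ can occur in each of the $m!$ strict orders.
\end{prop}

\begin{proof}
Choose a positive integer $c$ so large that the numbers $w_l=cl-y_l$ satisfy $0<w_1<\dots<w_m$, and put $g_l=m+l$. Let $Q_0$ be block diagonal, with $l$th block given by Proposition \ref{prop:block} for $(g_l,w_l)$. Let $r$ be its rank and $j$ the sum of the nonnegative ranks of the blocks.

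In a factorization of $Q_0$, each topic that is used is supported in one block. Both the number of used topics and the dimension of their span therefore add over the blocks. Hence $j$ is the nonnegative rank of $Q_0$, and
\begin{equation*}
a_{j+e}(Q_0)=a_j(Q_0)-\max\Bigl\{\sum_{l\in J}w_l:\ J\subset\{1,\dots,m\},\ \sum_{l\in J}g_l\le e\Bigr\}.
\end{equation*}
For $e\le2m$, an admissible $J$ has at most one element. With $i_0=j+m$, we obtain $a_{i_0+l}(Q_0)=a_j(Q_0)-cl+y_l$.

Take the open set given by Proposition \ref{prop:stable}(ii). For large $t$, Corollary \ref{cor:wide} applies, and the last term in (\ref{wide}) does not depend on $t$. Therefore
\begin{equation*}
2\lambda(i_0+l,Q)=ct(i_0+l+r)+t\{a_j(Q_0)-cl+y_l\}-(c+1)t+O(1).
\end{equation*}
The terms $ctl$ cancel, which proves the formula. The inclusions are strict because $i_0+m\le\min(W,N)$.
\end{proof}

\section{Model selection by the marginal likelihood}
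\label{sec:select}

Let $\widehat{i}_n$ maximize $L(M_i)$ over $1\le i\le I$, where $I$ is fixed. By (\ref{free}), if some candidate contains $Q$, then $\widehat{i}_n$ minimizes $\lambda(i,Q)$ over the candidates with probability tending to one.

\subsection{The selected number of topics}

Hyperparameters below one are common in applications. The prior is then unbounded, and we need a different lower bound for the threshold. We obtain it by averaging over $Q$.

\begin{prop}\label{prop:many}
Let $\alpha,\beta>0$, $\kappa=\min(1,\alpha)$ and $r<\min(W,N)$. For almost every $Q\in R_r$,
\begin{equation*}
2\lambda(i,Q)-d_r\ge\kappa(N-r)\qquad\text{if }i<\rho(Q),
\end{equation*}
and, if $i\ge\rho(Q)$,
\begin{equation*}
\min\{\kappa(N-r),\,(i-r)(W-r)\}\le2\lambda(i,Q)-d_r\le(i-r)(W-r).
\end{equation*}
\end{prop}

\begin{proof}
If $Q$ is stable and $i\ge\rho(Q)$, there is a positive factorization of type $(i,r,i)$. Since $2f(r,i)\le d_r+(i-r)(W-r)$, the upper bound follows from Proposition \ref{prop:formula}(i).

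For the lower bounds, fix $i\ge r$. Let $\sigma(\cdot)$ denote the $(r+1)$st singular value, that is, the distance in operator norm to the matrices of rank at most $r$. We write a Dirichlet vector as $G/\sum_hG_h$, where the $G_h$ are independent gamma variables, and recall that it is independent of $\sum_hG_h$. The letter $C$ denotes constants.

{\it Step 1: integration over $B$.} For a column $b$ of $B$ and a vector $u\ne0$,
\begin{equation}
\Pr(|u^\top b|\le\eps)\le\frac{\Pr(|u^\top G|\le\eps)}{\Pr(\sum_hG_h\le1)}\le C(\eps/\|u\|)^{\kappa}. \label{slab}
\end{equation}
The last bound follows by conditioning on all $G_h$ except one with the largest $|u_h|$.

A matrix of rank at most $r$ has $r$ columns of which all others are combinations with coefficients in $[-1,1]$, by Cramer's rule for a basis of maximal volume. Hence $\sigma(AB)\le\eps$ implies that all columns of $AB$ lie within $(r+1)\eps$ of the span of some $r$ of them. Fix one of the finitely many index sets, and condition on $A$ and these columns of $B$. The span of the first $r+1$ left singular vectors of $A$ contains a unit vector $z$ orthogonal to the chosen columns of $AB$. It satisfies $\|A^\top z\|\ge\sigma(A)$. Applying (\ref{slab}) with $u=A^\top z$ to the other $N-r$ columns, we obtain
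\begin{equation}
\Pr\{\sigma(AB)\le\eps\mid A\}\le C\min\{1,\eps/\sigma(A)\}^{\kappa(N-r)}. \label{givenA}
\end{equation}

{\it Step 2: integration over $A$.} Call an $r$-dimensional subspace of $\mathbb{R}^W$ general if its projection onto every set of $r$ coordinates is bijective. Let $S_0$ be general. We claim that a topic $a$ satisfies
\begin{equation}
\Pr\{\mathrm{dist}(a,S)\le\delta\}\le C\delta^{W-r} \label{tube}
\end{equation}
uniformly for $S$ near $S_0$. A nonzero vector of $S_0$ has fewer than $r$ zero entries. By compactness, there is $c>0$ such that, for small $\delta$, every probability vector within $\delta$ of $S$ has at least $W-r$ entries exceeding $c$. On the event $1\le\sum_hG_h\le2$, the same entries of $G$ exceed $c$, and $\mathrm{dist}(G,S)\le2\delta$. Given the other $r$ entries, they lie in a ball of radius $C\delta$, because $S$ is a graph with bounded slope over those $r$ coordinates. The gamma density is bounded on $[c,\infty)$, so summing over the choices of entries proves (\ref{tube}).

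We deduce that a stochastic $W\times i$ matrix $A_0$ has a neighborhood $O$ with
\begin{equation}
\Pr\{A\in O,\ \sigma(AB)\le\eps\}\le C\eps^{\tau}\log(1/\eps)\qquad(\eps\le1/2) \label{mass}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\rank A_0>r$, with $\tau=\kappa(N-r)$;
\item[(b)] $\rank A_0=r$ and $\col A_0$ is general, with $\tau=\min\{\kappa(N-r),(i-r)(W-r)\}$.
\end{enumerate}
In case (a), $\sigma(A)$ is bounded below on $O$, and (\ref{givenA}) applies. In case (b), fix $r$ independent columns of $A_0$. For $A\in O$, the corresponding columns span a subspace near $\col A_0$, and the others lie within $C\sigma(A)$ of it. By (\ref{tube}),
\begin{equation*}
\Pr\{A\in O,\ \sigma(A)\le\delta\}\le C\delta^{(i-r)(W-r)}.
\end{equation*}
Summing (\ref{givenA}) over dyadic ranges of $\sigma(A)$ gives (\ref{mass}).

{\it Step 3: averaging over $Q$.} Let $\mathcal{K}\subset R_r$ be compact. A ball of radius $\eps$ meets $\mathcal{K}$ in volume at most $C\eps^{d_r}$, and $\|AB-Q\|\le\eps$ implies $\sigma(AB)\le\eps$. By Fubini's theorem,
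\begin{equation*}
\int_{\mathcal{K}}\Pr(A\in O,\ \|AB-Q\|\le\eps)\,dQ\le C\eps^{d_r+\tau}\log(1/\eps).
\end{equation*}
Markov's inequality and the Borel--Cantelli lemma along $\eps=2^{-k}$ show that, for almost every $Q$, the integrand is $O\{\eps^{d_r+\tau}\log^3(1/\eps)\}$.

In each of cases (a) and (b), countably many sets $O$ cover all the matrices $A_0$. For almost every $Q\in R_r$, the last bound holds for all of them, and $\col Q$ is general. The first factor of every factorization of such a $Q$ falls under (a) or (b), and (b) is impossible when $i<\rho(Q)$. By compactness, finitely many of the corresponding sets $O$ cover the event in (\ref{volume}) for small $\eps$. This proves both lower bounds.
\end{proof}

\begin{cor}\label{cor:select}
Let $\alpha,\beta>0$ and $r<\min(W,N)$. For almost every $Q\in R_r$ with
\begin{equation}
\min(1,\alpha)(N-r)>\{\rho(Q)-r\}(W-r), \label{enough}
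\end{equation}
the unique minimizer of $\lambda(i,Q)$ is $i=\rho(Q)$. If $I\ge\rho(Q)$, then $\widehat{i}_n\to\rho(Q)$ in probability.
\end{cor}

The vertices of the section of the simplex by $\col Q$ can always serve as topics, so $\rho(Q)\le2^W$. Given $W$ and $\alpha$, condition (\ref{enough}) therefore holds for all $Q\in R_r$ once $N$ is large enough.

\subsection{The largest possible overestimate}

Let $U(j)$ be the largest number of vertices of an affine section of the probability simplex in $\mathbb{R}^j$, or equivalently of a polytope with at most $j$ facets. Taking pyramids shows that $U$ is strictly increasing. For $j\ge2$, the upper bound theorem of \cite{McMullen1970}, which is attained by duals of cyclic polytopes, gives
\begin{equation*}
U(j)=\max_{1\le d<j}\left\{\binom{j-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{j-1-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}\right\}.
\end{equation*}
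The first ten values are $1,2,3,4,6,9,14,20,30,50$. Since $\sum_k\binom{j-k}{k}$ is a Fibonacci number, $U(j)^{1/j}\to(1+\sqrt5)/2$. \cite{Gillis2012} used the upper bound theorem to compare the two nonnegative ranks. Here we also need it for all intermediate ranks of both factors.

\begin{prop}\label{prop:worst}
{\rm (i)} Let $\alpha,\beta\ge1$, and let $Q\in R_r$ be any matrix that has a positive factorization with $j$ topics. Then $\lambda(i,Q)=\underline{\lambda}(i,r)$ for all $i\ge U(j)$. If $j<\min(W,N)$, then $\widehat{i}_n\le U(j)$ with probability tending to one.

{\rm (ii)} Let $\alpha,\beta>0$, $W>U(j)$ and $I\ge U(j)$. For some $r$ and all sufficiently large $N$, there is a nonempty open subset of $R_r$ whose elements have nonnegative rank $j$ and a positive factorization with $j$ topics. For almost every $Q$ in this subset, $\widehat{i}_n\to U(j)$ in probability.
\end{prop}

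\begin{proof}
(i) Let $(A_0,B_0)$ be the given factorization, with ranks $a_0,b_0$. Let $i\ge U(j)$, $a,b\ge r$ and $a+b=i+r$. We construct a positive factorization of type $(i,a,b)$. It suffices to find positive matrices of these sizes and ranks with product $Q$. Rescaling the columns of $A$ and the rows of $B$ then makes $A$ stochastic, and hence also $B$.

If $a\ge a_0$ and $b\ge b_0$, we duplicate topics. If $a<a_0$, choose a subspace $S$ of dimension $a$ with $\col Q\subset S\subset\col A_0$, and put
\begin{equation*}
E=\{y\in\mathbb{R}^j:A_0y\in S\},\qquad \Gamma=E\cap\mathbb{R}^j_{\ge0}.
\end{equation*}
The cone $\Gamma$ has at most $U(j)$ extreme rays. List their generators, with repetitions, as the columns of a $j\times i$ matrix $Y$. The columns of $B_0$ are positive elements of $E$, so they are interior to $\Gamma$ in $E$. Hence $\col Y=E$, and $B_0=YB$ for some positive $B$. The matrix $A=A_0Y$ is positive, has column space $S$, and satisfies $AB=Q$. Its rank is exactly $a$, so (\ref{sylvester}) gives $\rank B\le b$. The case $b<b_0$ follows by transposition.

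Proposition \ref{prop:formula} now gives $\lambda(i,Q)=\underline{\lambda}(i,r)$. For $i>U(j)$, this value either exceeds $\lambda(U(j),Q)$ or equals $(W-1)N/2$. If $j<\min(W,N)$, then $\lambda(j,Q)\le f(a_0,j+r-a_0)<(W-1)N/2$, since both arguments of $f$ are at most $j$. Thus no $i>U(j)$ is a minimizer.

(ii) Apply Proposition \ref{prop:stable}(ii) to a vertex matrix with $j$ rows and $U(j)$ columns. By (\ref{vertex}), the resulting matrices have $\rho(Q)=U(j)$ and a positive factorization with $j$ topics. If $j-1$ topics sufficed, then stability and the construction in (i), with $a=r$, would give $\rho(Q)\le U(j-1)$, a contradiction. The last assertion follows from Corollary \ref{cor:select}.
\end{proof}

Since $U(j)=j$ for $j\le4$, no reversal is possible under a bounded Dirichlet prior when the smallest true model has at most four topics and a positive true parameter. With ten topics, the marginal likelihood can select fifty.

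\section{Examples}
\label{sec:example}

We give three examples. The first shows the size of a reversal. The second shows that $\lambda(i,j)$ need not be well defined. The third shows that a reversal can hold at every distribution of a submodel. In the first two, the priors are flat.

\subsection{Five topics against six}

Let the columns of $Q_0$ be $(e_s+e_t)/2\in\mathbb{R}^5$ with $s\in\{1,2\}$ and $t\in\{3,4,5\}$. Thus each document gives half its weight to one of two topics and half to one of three others. This is a vertex matrix of a triangular prism. It has rank 4, nonnegative rank 5 and $\rho(Q_0)=6$, so $a_5=5$ and $a_i=4$ for $i\ge6$.

Table \ref{tab:prism} gives the values of (\ref{wide}) on the open set of Proposition \ref{prop:stable}(ii). The Bayes factor in favor of $M_6$ over the smallest true model $M_5$ grows as $n^{22+o_p(1)}$. Even the saturated model $M_{10}$ is preferred to $M_5$.

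\begin{table}[htbp]
\begin{center}
\caption{Exact thresholds for the prism example, $(W,N)=(10,60)$}
\label{tab:prism}
\begin{tabular}{lrrrrrr}\hline
$i$ & 5 & 6 & 7 & 8 & 9 & 10\\ \hline
$\lambda(i,Q)$ & 130 & 108 & 111 & 114 & 117 & 120\\
$\underline{\lambda}(i,4)$ & 105 & 108 & 111 & 114 & 117 & 120\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{A submodel with no generic threshold}

Let $(W,N)=(7,14)$. \cite{Shitov2014} proved that a nonnegative $W\times N$ matrix of rank three has nonnegative rank at most $\lceil6\min(W,N)/7\rceil$. We therefore have nested models
\begin{equation*}
R_3\subset M_6\subsetneq M_7.
\end{equation*}
We apply Proposition \ref{prop:stable}(ii) twice. The matrix $Q_0=I_3$ gives an open subset of $R_3$ on which
\begin{equation*}
\lambda(6,Q)=f(3,6)=26,\qquad\lambda(7,Q)=f(3,7)=28.
\end{equation*}
A vertex matrix of a heptagon has $a_6\ge4$ and $a_7=3$. It gives an open subset of $R_3$ on which
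\begin{equation*}
\lambda(6,Q)\ge f(4,5)=28.5,\qquad\lambda(7,Q)=28.
\end{equation*}
Hence the threshold of $M_6$ is not almost everywhere constant on the submodel $R_3$. A simulation from $R_3$ can correctly return either order, depending on the distribution that generates the data.

\subsection{A reversal on a whole submodel}

Let $p\ge7$. For symmetric $p\times p$ matrices, define
\begin{equation*}
\omega(\Sigma):=(\Sigma_{12},\ \Sigma_{11}-p^{-1}\tr\Sigma,\ \Sigma_{22}-p^{-1}\tr\Sigma),
\end{equation*}
and let $d=p(p+1)/2-3$ be the dimension of its kernel. In this example, $M_i$ is the factor model $N(0,\Psi+\Lambda\Lambda^\top)$. The error covariance $\Psi$ ranges over a closed ball of positive definite matrices in $\ker\omega$, the loading matrix $\Lambda$ ranges over the unit ball of $\mathbb{R}^{p\times i}$, and the priors are uniform. Let the truth be $N(0,\Psi_0)\in M_0$, for any interior $\Psi_0$. The Kullback--Leibler divergence is comparable to $\|\Psi+\Lambda\Lambda^\top-\Psi_0\|^2$.

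For $i=1$, the equation $\omega(\Lambda\Lambda^\top)=0$ forces one of the first two loadings to vanish, and then forces $\Lambda=0$. By homogeneity, $\|\omega(\Lambda\Lambda^\top)\|\asymp\|\Lambda\|^2$. The divergence is thus comparable to $\|\Psi-\Psi_0\|^2+\|\Lambda\|^4$, and $\lambda(1,0)=d/2+p/4$.

For $i=2$, take a small $\eta>0$. Let the first two rows of $\Lambda$ form $\eta I_2$, and let the other rows have total squared norm $(p-2)\eta^2$. Then $\omega(\Lambda\Lambda^\top)=0$, so $(\Psi_0-\Lambda\Lambda^\top,\Lambda)$ is an interior true parameter. The derivatives of $\omega(\Lambda\Lambda^\top)$ in $\Lambda_{12}$, $\Lambda_{11}$ and $\Lambda_{22}$ are linearly independent there. The map to the covariance matrix is therefore a submersion at this point, and
\begin{equation*}
\lambda(2,0)\le\frac d2+\frac32<\frac d2+\frac p4=\lambda(1,0).
\end{equation*}

\section{Discussion}
\label{sec:dis}

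We have shown that nesting places no restriction on the order of the thresholds of consecutive topic models. Any consistent estimator reproduces a reversal with probability tending to one. Estimates that violate (\ref{order}) are therefore not by themselves evidence of Monte Carlo error, and the check of \cite{Imai2019} should be used only where the order has been established separately. A simulated value of $\lambda(i,j)$ should also be reported together with the distribution that generated the data.

For topic models, the reversals arise when the rank of the true matrix is smaller than the number of topics that it requires. Such matrices fill open sets in a reduced rank model, but they form a null set in the smallest topic model that contains them. The generic values used by sBIC for the chain $M_1\subset M_2\subset\cdots$ are thus unaffected. What our results describe is the exact marginal likelihood when the documents satisfy additional linear relations, as in the prism example.

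Two questions remain open. We have not determined the threshold at every unstable matrix, nor for $\min(\alpha,\beta)<1$ outside the range in which the bounds of Proposition \ref{prop:many} agree. It would also be useful to know whether reversals occur in hidden Markov models, where the smallest number of states can likewise exceed a linear rank.

\begin{appendices}
\section{Expansion of the marginal likelihood}

The log likelihood and the Dirichlet densities are not analytic on the boundary of the parameter space, so we verify (\ref{free}) directly. The exponent in (\ref{volume}) exists by the usual argument \citep{Watanabe2009}: a simultaneous resolution of $\|AB-Q\|^2$ and the entries of $A$ and $B$ reduces the probability to finitely many integrals of monomials with real exponents. Since $Q$ is positive, the Kullback--Leibler divergence is comparable to $\|AB-Q\|^2$ wherever either is small. Hence $\lambda(i,Q)$ is also the threshold defined by the divergence.

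Let $n_k$ be the number of observations from document $k$, and let $\widehat Q$ be the matrix of relative word frequencies. The log likelihood ratio of a stochastic matrix $P$ to $Q$ is
\begin{equation*}
\sum_kn_k\,\mathrm{KL}(\widehat Q_k\|Q_k)-\sum_kn_k\,\mathrm{KL}(\widehat Q_k\|P_k),
\end{equation*}
where subscripts denote columns. We have $n_k/n\to1/N$ and $\|\widehat Q-Q\|=O_p(n^{-1/2})$. The first sum is $O_p(1)$, and so is the second, uniformly on $\|P-Q\|\le n^{-1/2}$. By Pinsker's inequality, the second sum is at least $cn\|P-Q\|^2-O_p(1)$, uniformly in $P$, for some $c>0$. Writing $v(\eps)$ for the probability in (\ref{volume}), we obtain
\begin{equation*}
e^{-O_p(1)}v(n^{-1/2})\le\frac{L(M_i)}{q({\bf X}^n)}\le e^{O_p(1)}\bigl\{v(n^{-1/2}\log n)+e^{-c\log^2n}\bigr\}.
\end{equation*}
This proves (\ref{free}) when $Q\in M_i$. When $Q\notin M_i$, the ratio decreases faster than every power of $n$.
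\end{appendices}

\end{document}
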